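# Second-Order Stationary Points under Linear Constraints: Hardness on Every Family of Polytopes of Polynomial Size

Claude

*Autonomous unpublished manuscript*

**Abstract**

Second-order feasible direction methods solve a nonconvex quadratic subproblem whose cost depends on the feasible set. We show that no family of polytopes of growing dimension and polynomial size makes second-order stationary points easy to approach. Fix any sequence of $n$-dimensional polytopes whose inequality descriptions have polynomial length. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, no polynomial-time algorithm comes within inverse-polynomial accuracy, in value or in relative distance, of a second-order stationary point of every normalized quadratic on these polytopes. The proof rests on a geometric theorem: every polytope with polynomially many facets has a large, nearly simplicial corner. For exact stationarity over polyhedra, the governing parameter is the rank $\kappa$ of the $m$ constraints. We give a feasible direction method that uses at most $(m+1)^\kappa$ eigenvector computations per iteration and accumulates only at second-order stationary points. Under the Exponential Time Hypothesis, a cost of $2^{o(\kappa)}$ is impossible on any efficiently constructible family. We also show that the Two-Directions method of Hallak and Teboulle can converge to a saddle point on every polytope of dimension at least two.

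**Keywords:** feasible direction methods, second-order necessary optimality conditions, nonconvex quadratic programming, polytopes, computational complexity.

## 1 Introduction

This paper studies how the feasible set affects the cost of reaching a point that satisfies the second-order necessary conditions of

$$\inf\{f(\mathbf x):\mathbf x\in C\},\tag{P}$$

where:

- $f:\mathbb R^n\to\mathbb R$ is of class $C^2$.
- $C$ is a nonempty closed convex set. In all complexity statements it is a rational polyhedron given by $m$ inequalities.

Hallak and Teboulle [10] proposed the Two-Directions (TD) method for (P). It combines an arbitrary first-order step with a search along a feasible non-ascent direction of most negative curvature. Related methods appear in [7, 17, 19]. The direction problem is NP-hard in general, and [10] points out that suitable constraint geometry makes it tractable. The standard example is a ball cut by a few linear constraints [2, 5]. Under strict complementarity one can work with a weaker condition that is easy to check [16].

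In the hardness proofs known to us, the reduction chooses the feasible set. Testing second-order stationarity is hard on the orthant [18, 19]. Ahmadi and Zhang [1] proved that approaching a local minimizer of a quadratic is NP-hard on a simplex, and the recent results [14, 15] use boxes. These theorems do not cover a user whose polytope is fixed by an application. They leave open that some class of high-dimensional polytopes is as benign as the ball.

Our main result excludes this for all polytopes of polynomial size. The contributions are as follows.

1. **Hardness on every family** (Theorem 4.2 and Corollary 4.1). Take any sequence of $n$-dimensional polytopes with inequality descriptions of polynomial length. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, one cannot get $m^{-4}$-close to a second-order stationary point in polynomial time, even for quadratics with $|f|\le1$ on $C$.
2. **Large corners** (Theorem 4.1). An $n$-dimensional polytope with $m$ facets has $n^{\Omega(1)}/\log m$ facets with a common point, each of which can be left by a substantial amount while the others remain almost tight.
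3. **The role of the rank** (Theorems 3.1 and 4.3). On a polyhedron of rank $\kappa$, at most $(m+1)^\kappa$ eigenvector computations per iteration suffice to make all accumulation points second-order stationary. No strict complementarity is needed. Under the Exponential Time Hypothesis, no memoryless descent method achieves this at cost $2^{o(\kappa)}$ on any efficiently constructible family.

A new method is needed in item 3 because the assertion that TD accumulates only at second-order stationary points [10, Theorem 4.1(iii)] fails on every polytope of dimension at least two (Proposition 3.1). Its proof uses the continuity of a stationarity measure. That measure was already shown to be discontinuous in [19, Remark 2.4], with an example for the method of [17].

The closest antecedents of Theorem 4.1 are the theorems of Figiel and Johnson [9] and Bourgain [6], which find nearly cubical sections of centrally symmetric polytopes with few facets. Banach space geometry was used to study global quadratic maximization in [4]. An approximate section does not suffice here, since a slight truncation of a corner can create new local minimizers. We need facets that meet exactly, and we cannot assume symmetry.

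**Paper Outline.** Section 2 fixes the terminology. Section 3 contains the counterexample and the new method. Section 4 proves the geometric theorem and the lower bounds. Section 5 discusses their consequences and limitations.

## 2 Preliminaries

A vector $\mathbf d$ is a *feasible direction* at $\mathbf x\in C$ if $\mathbf x+\mathbf d\in C$. We write $f'(\mathbf x;\mathbf d)=\langle\nabla f(\mathbf x),\mathbf d\rangle$ and $f''(\mathbf x;\mathbf d)=\langle\mathbf d,\nabla^2f(\mathbf x)\mathbf d\rangle$.

**Definition 2.1** (Stationarity). A point $\mathbf x\in C$ is an *(FO) point* if $f'(\mathbf x;\mathbf d)\ge0$ for all feasible $\mathbf d$. It is an *(SO) point* if, in addition, $f''(\mathbf x;\mathbf d)\ge0$ for all feasible $\mathbf d$ with $f'(\mathbf x;\mathbf d)=0$.

Every local minimizer is an (SO) point. For a fixed $r>0$, the direction problem of TD defines the measure

$$Q(\mathbf x)=-\min\{f''(\mathbf x;\mathbf d):\ f'(\mathbf x;\mathbf d)\le0,\ \mathbf x+\mathbf d\in C,\ \|\mathbf d\|\le r\}.\tag{2.1}$$

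**Definition 2.2** (FOBO [10]). A *first-order based oracle* is a point-to-set map $\mathcal M$ on $C$ with closed graph such that, for $\mathbf y\in\mathcal M(\mathbf x)$, either $f(\mathbf y)<f(\mathbf x)$, or $\mathbf y=\mathbf x$ is an (FO) point. As in [10], we assume that $f(\mathbf x)-f(\mathbf y)\ge\gamma\|\mathbf x-\mathbf y\|^2$ for some fixed $\gamma>0$.

For a polyhedron $C=\{\mathbf x:\langle\mathbf a_i,\mathbf x\rangle\le b_i,\ i=1,\dots,m\}$ with $\mathbf a_i\ne\mathbf 0$, the *slacks* are $\sigma_i(\mathbf x)=b_i-\langle\mathbf a_i,\mathbf x\rangle$. The *rank* $\kappa$ of $C$ is its dimension minus the dimension of its lineality space. The rank of a polytope is thus its dimension. We denote the projection onto $C$ by $\mathrm P_C$.

Our reductions start from one-in-three satisfiability. A *formula* has $\nu$ Boolean variables and clauses of three literals. It is *satisfiable* if some assignment makes exactly one literal true in each clause. It has *size $N$* if $2\nu+1\le N$ and there are at most $N$ clauses. Deciding satisfiability is NP-complete [20]. Under the Exponential Time Hypothesis (ETH) it cannot be done in time $2^{o(N)}$. This follows from the sparsification lemma [11] and the standard reduction from 3-SAT, which replaces $x\vee y\vee z$ by the clauses $(\neg x,a,b)$, $(b,y,c)$, $(c,d,\neg z)$.

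## 3 A Face Directions Method for Second-Order Optimality

### 3.1 The Two-Directions Method Can Converge to a Saddle Point

At $\mathbf x^k$, TD computes $\mathbf y^k\in\mathcal M(\mathbf x^k)$ and a minimizer $\mathbf u^k$ of (2.1), taking $\mathbf u^k=\mathbf 0$ whenever $\mathbf 0$ is a minimizer. It then moves to the better of $\mathbf y^k$ and the best point of the segment $[\mathbf x^k,\mathbf x^k+\mathbf u^k]$.

**Proposition 3.1** (Failure of TD). *On every polytope $C$ of dimension at least two there is a quartic $f$ with the following property. For any $r>0$, and with a projected gradient step of any sufficiently small constant size as the FOBO, TD converges from some starting point to a point that is not an (SO) point.*

*Proof.* We work in the affine hull of $C$. Let $\bar{\mathbf x}$ lie in the relative interior of a face of codimension two. Exactly two facets contain this face; call their slacks $u$ and $v$. Near $\bar{\mathbf x}$, the set $C$ coincides with $\{u\ge0,\ v\ge0\}$. Put

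$$f=u^4+uv-v^2.$$

Then $\nabla f(\bar{\mathbf x})=\mathbf 0$, and a feasible direction that keeps $u=0$ and increases $v$ has negative curvature. So $\bar{\mathbf x}$ is not an (SO) point.

Write $\nabla u=\mathbf w+c\nabla v$ with $\mathbf 0\neq\mathbf w\perp\nabla v$, and let $\mathbf x(t)=\bar{\mathbf x}+t\mathbf w/\|\mathbf w\|^2$. For small $t>0$ this point is feasible, with $u=t$ and $v=0$. Let $\mathbf d$ be admissible in (2.1) at $\mathbf x(t)$, and put $a=-\langle\nabla u,\mathbf d\rangle$ and $b=\langle\nabla v,\mathbf d\rangle\ge0$. The condition $f'(\mathbf x(t);\mathbf d)=-4t^3a+tb\le0$ gives $0\le b\le4t^2a$. Hence, for $t\le1/3$,

$$f''(\mathbf x(t);\mathbf d)=12t^2a^2-2ab-2b^2\ge4t^2a^2(1-8t^2)\ge0.$$

The second-order direction is therefore zero. With step size $\alpha$,

$$\mathbf x(t)-\alpha\nabla f(\mathbf x(t))=\mathbf x(t_+)-\alpha(t+4ct^3)\nabla v,\qquad t_+=t-4\alpha\|\mathbf w\|^2t^3.$$

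For small $t$ we have $0<t_+<t$ and $t+4ct^3>0$. Since $-\nabla v$ is an outer normal at $\mathbf x(t_+)$, the projection of this point is $\mathbf x(t_+)$. Thus TD generates $\mathbf x(t_k)$ with $t_k\downarrow0$. □

The Hessian of $f$ is Lipschitz on $C$, so all assumptions of [10] hold. The example does not contradict the convergence $Q(\mathbf x^k)\to0$ proved there.

### 3.2 The Face Directions Method

Let $C$ be a polyhedron of rank $\kappa$, and let $E_0=\operatorname{span}(C-C)$. Denote by $\mathcal F$ the family of nonzero subspaces

$$\{\mathbf d\in E_0:\langle\mathbf a_i,\mathbf d\rangle=0\ \text{ for } i\in S\},\qquad |S|\le\kappa.$$

It has at most $(m+1)^\kappa$ members. The span of a nonzero face of a tangent cone of $C$ belongs to $\mathcal F$. Indeed, it is cut out of $E_0$ by constraints and contains the lineality space, so its codimension in $E_0$ is at most $\kappa$.

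**Algorithm 1:** Face Directions method (FD)

**Input.** $\mathbf x^0\in C$, $r>0$, a FOBO $\mathcal M$.

**General step.**

Step 1. Choose $\mathbf y^k\in\mathcal M(\mathbf x^k)$.

Step 2. For each $E\in\mathcal F$, compute a unit eigenvector $\mathbf e_E$ for the least eigenvalue of the form $f''(\mathbf x^k;\cdot)$ restricted to $E$. Form the feasible directions

$$\mathbf d=\mathrm P_C(\mathbf x^k\pm t\,\mathbf e_E)-\mathbf x^k,\qquad t\in\{r\}\cup\big\{\min\{r,\sigma_i(\mathbf x^k)/\|\mathbf a_i\|\}:i\le m\big\}.$$

Let $\mathbf z^k$ minimize $f$ over the union of the segments $[\mathbf x^k,\mathbf x^k+\mathbf d]$.

Step 3. Set $\mathbf x^{k+1}=\mathbf z^k$ if $f(\mathbf z^k)<f(\mathbf y^k)$, and $\mathbf x^{k+1}=\mathbf y^k$ otherwise.

Step 2 admits directions of positive slope, which TD discards. Its analysis uses a variant of Kaplan's eigenvector test for copositivity [13].

**Lemma 3.1** (Eigenvectors on faces). *Let $K\ne\{\mathbf 0\}$ be a polyhedral cone and $H$ a symmetric matrix. Some nonzero face $G$ of $K$ has the following property. If $\mathbf e$ is any unit eigenvector for the least eigenvalue of $H$ restricted to $\operatorname{span}G$, then $\mathbf e$ or $-\mathbf e$ minimizes $\langle\mathbf d,H\mathbf d\rangle$ over the unit vectors of $K$.*

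*Proof.* Take a face $G$ of least dimension containing a minimizer. All minimizers in $G$ lie in its relative interior. They are thus local, and hence global, minimizers of the Rayleigh quotient on $\operatorname{span}G$. If the least eigenspace is a line, we are done. Otherwise its unit sphere $\Sigma$ is connected. The nonempty set $\Sigma\cap G$ consists of minimizers, so it equals $\Sigma\cap\operatorname{ri}G$. It is therefore both closed and open in $\Sigma$, and $\Sigma\subseteq G$. □

**Theorem 3.1** (Convergence of FD). *Let $C$ be a polyhedron and $f\in C^2$. Every accumulation point of a sequence generated by FD is an (SO) point. An iteration uses at most $(m+1)^\kappa$ eigenvector computations and at most $2(m+1)^{\kappa+1}$ projections and line searches.*

*Proof.* The counts are immediate. Let $\mathbf x^k\to\mathbf x^*$ along a subsequence. The values $f(\mathbf x^k)$ decrease to $f(\mathbf x^*)$, and $f(\mathbf x^k)-f(\mathbf x^{k+1})\ge\gamma\|\mathbf x^k-\mathbf y^k\|^2$. Hence $\mathbf y^k\to\mathbf x^*$ along the subsequence. Closedness gives $\mathbf x^*\in\mathcal M(\mathbf x^*)$, so $\mathbf x^*$ is an (FO) point.

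Suppose it is not an (SO) point. The tangent vectors at $\mathbf x^*$ that are orthogonal to $\nabla f(\mathbf x^*)$ form a face $K$ of the tangent cone. This face contains a unit vector $\mathbf d$ with $f''(\mathbf x^*;\mathbf d)<0$. Apply Lemma 3.1 to $K$ and $\nabla^2f(\mathbf x^k)$. One of the vectors $\pm\mathbf e_E$ of iteration $k$, say $\mathbf e^k$, lies in $K$ and satisfies $f''(\mathbf x^k;\mathbf e^k)\le f''(\mathbf x^k;\mathbf d)$. Along a further subsequence, $\mathbf e^k\to\mathbf e\in K$ with $f'(\mathbf x^*;\mathbf e)=0$ and $f''(\mathbf x^*;\mathbf e)<0$.

Let $t_k$ be the least of $r$ and the numbers $\sigma_i(\mathbf x^k)/\|\mathbf a_i\|$ for the constraints inactive at $\mathbf x^*$. Step 2 tries this length. Moreover, $t_k\to t>0$ and $\mathbf x^*+t\mathbf e\in C$. Choose $\theta\in(0,1]$ with $f(\mathbf x^*+\theta t\mathbf e)<f(\mathbf x^*)$. Then

$$f(\mathbf x^*)\le f(\mathbf x^{k+1})\le f\big(\mathbf x^k+\theta(\mathrm P_C(\mathbf x^k+t_k\mathbf e^k)-\mathbf x^k)\big)\longrightarrow f(\mathbf x^*+\theta t\mathbf e),$$

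which is a contradiction. □

## 4 Analysis of the Feasible Set

### 4.1 Building Blocks

**Definition 4.1** (Corner). An *$(N,\eta)$-corner* of $C$ consists of affine functions $v_1,\dots,v_N$ and points $\bar{\mathbf x},\mathbf u^1,\dots,\mathbf u^N\in C$ such that, for all $a,b\le N$,

$$v_a\ge0\ \text{ on } C,\qquad v_a(\bar{\mathbf x})=0,\qquad|v_a(\mathbf u^b)-\delta_{ab}|\le\eta.$$

Here $\delta_{ab}$ is the Kronecker symbol. The *height* of the corner is $\max_a\sup_Cv_a$.

The first two conditions are exact. This allows the next lemma to control all stationary points without any further information about $C$.

**Lemma 4.1** (Encoding a formula). *Let $C$ be a convex set with an $(N,10^{-5}N^{-2})$-corner. From the corner and a formula of size $N$ one can construct in polynomial time a quadratic $F$, with $F(\bar{\mathbf x})=0$ and $\nabla F(\bar{\mathbf x})=\mathbf 0$, such that:*

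*(i) If the formula is unsatisfiable, then $F\ge0$ on $C$, and every (FO) point has $F=0$ and $v_1=0$.*

*(ii) If it is satisfiable, then every (SO) point has $F\le-2^{-10}$ and $Nv_1\ge1/4$.*

*(iii) If the corner has height at most $\Lambda$, then $|F|\le21N^3\Lambda^2$ on $C$.*

*Proof.* Use a vector $\mathbf y\in\mathbb R^{2\nu+1}$ with first coordinate $y_0$ and with coordinates $y_i,\bar y_i$ for the two literals of variable $i$. Let $\delta=1/64$ and

$$q(\mathbf y)=\sum_{i=1}^\nu(y_i+\bar y_i-y_0)^2+\sum_{i=1}^\nu y_i\bar y_i+\sum_{\text{clauses }(l_1,l_2,l_3)}(y_{l_1}+y_{l_2}+y_{l_3}-y_0)^2-\delta y_0^2.$$

Write $q(\cdot,\cdot)$ for the associated symmetric bilinear form. The absolute values of its matrix entries sum to at most $10\nu+16N+1\le21N$, so

$$|q(\mathbf y,\mathbf y')|\le21N\|\mathbf y\|_\infty\|\mathbf y'\|_\infty.\tag{4.1}$$

Set $\mathbf y(\mathbf x)=N(v_1(\mathbf x),\dots,v_{2\nu+1}(\mathbf x))$ and $F(\mathbf x)=q(\mathbf y(\mathbf x))$. Part (iii) follows from (4.1). We identify a satisfying assignment with its $0/1$ vector $\mathbf w$, where $w_0=1$. Then $q(\mathbf w)=-\delta$.

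*Rounding.* We claim that if $\mathbf y\ge\mathbf 0$, $\mathbf y\ne\mathbf 0$ and $q(\mathbf y)\le0$, then $y_0>0$, $\|\mathbf y\|_\infty\le\frac98y_0$, and some satisfying assignment $\mathbf w$ obeys

$$q(\mathbf y,\mathbf w)\le-\delta y_0/3.\tag{4.2}$$

If $y_0=0$, the first sum forces $\mathbf y=\mathbf 0$. So we may normalize $y_0=1$. The three sums then total at most $1/64$. In each pair $y_i,\bar y_i$, the smaller number is at most $1/8$, and the larger lies in $[3/4,9/8]$. Obtain $\mathbf w$ by rounding the smaller to $0$ and the larger to $1$. Each clause sum of $\mathbf w$ is an integer within $\frac18+\frac34<1$ of $1$, so $\mathbf w$ is satisfying.

All the linear forms squared in the first and third sums vanish at $\mathbf w$. Therefore

$$q(\mathbf y,\mathbf w)=\tfrac12\sum_i\min\{y_i,\bar y_i\}-\delta\le\tfrac23\sum_iy_i\bar y_i-\delta\le-\delta/3,$$

which proves the claim.

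*Realizing an assignment.* For a satisfying $\mathbf w$, index its coordinates by $b=1,\dots,2\nu+1$ and put

$$\mathbf z_{\mathbf w}=\bar{\mathbf x}+\frac1N\sum_bw_b(\mathbf u^b-\bar{\mathbf x})\in C.$$

Then $\|\mathbf y(\mathbf z_{\mathbf w})-\mathbf w\|_\infty\le10^{-5}/N$. By (4.1),

$$q(\mathbf y(\mathbf z_{\mathbf w}))\le-\delta+63\cdot10^{-5}<0.\tag{4.3}$$

For $\mathbf y$ and $\mathbf w$ as in (4.2), we also obtain

$$q(\mathbf y,\mathbf y(\mathbf z_{\mathbf w}))\le-\delta y_0/3+24\cdot10^{-5}y_0\le-\delta y_0/4.\tag{4.4}$$

*Stationary points.* Let $\mathbf x$ be an (FO) point and $\mathbf y=\mathbf y(\mathbf x)\ge\mathbf 0$. Since $\mathbf y(\bar{\mathbf x})=\mathbf 0$,

$$0\le F'(\mathbf x;\bar{\mathbf x}-\mathbf x)=-2q(\mathbf y).$$

If the formula is unsatisfiable, the claim shows that $q$ is positive on nonzero nonnegative vectors. This gives (i).

Suppose the formula is satisfiable and $\mathbf x$ is an (SO) point. If $\mathbf y=\mathbf 0$, then for any satisfying $\mathbf w$ the direction $\mathbf z_{\mathbf w}-\mathbf x$ has zero slope and, by (4.3), negative curvature. Hence $\mathbf y\ne\mathbf 0$. Take $\mathbf w$ from the claim. The inequality $F'(\mathbf x;\mathbf z_{\mathbf w}-\mathbf x)\ge0$ and (4.4) give

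$$-\delta y_0^2\le q(\mathbf y)\le q(\mathbf y,\mathbf y(\mathbf z_{\mathbf w}))\le-\delta y_0/4.$$

Thus $Nv_1(\mathbf x)=y_0\ge1/4$ and $F(\mathbf x)\le-\delta/16=-2^{-10}$. □

Corners of uncontrolled height can be obtained by rescaling along a chain of faces. Such degenerations of convex cones go back to Benzécri [3].

**Lemma 4.2** (Corners from chains of faces). *Let $\eta\in(0,1]$.*

*(i) A polyhedron of rank $\kappa$ has a $(\kappa,\eta)$-corner. For rational data it is computable in polynomial time.*

*(ii) Let $C$ be any closed convex set. If its closed tangent cone $T$ at $\bar{\mathbf x}$ has nonempty faces $G_0\subsetneq\dots\subsetneq G_N$, then $C$ has an $(N,\eta)$-corner.*

*Proof.* (i) By linear programming, find faces $G_0\subset\dots\subset G_\kappa=C$, each a facet of the next. Choose $\bar{\mathbf x}\in G_0$. For each $a\geq1$, choose a slack $\sigma_{(a)}$ that vanishes on $G_{a-1}$ but not on $G_a$. Scale it so that $\sigma_{(a)}(\mathbf p^a)=1$ at some $\mathbf p^a\in G_a$. Then $\sigma_{(a)}(\mathbf p^b)=0$ for $b<a$. Let $\theta=\eta/\max_{a,b}\sigma_{(a)}(\mathbf p^b)$ and set

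$$v_a=\theta^{-a}\sigma_{(a)},\qquad\mathbf u^b=\bar{\mathbf x}+\theta^b(\mathbf p^b-\bar{\mathbf x}).$$

The number $v_a(\mathbf u^b)=\theta^{b-a}\sigma_{(a)}(\mathbf p^b)$ is $0$ for $b<a$, is $1$ for $b=a$, and lies in $[0,\eta]$ for $b>a$. All bit lengths are polynomial.

(ii) We choose inductively $\mathbf d^b\in G_b$ and linear forms $\lambda_b\ge0$ on $T$, with $\lambda_b(\mathbf d^b)=1$ and $\lambda_a(\mathbf d^b)<\eta$ for $a\ne b$. At stage $b$, take $\mathbf d^b\in G_b\setminus G_{b-1}$ so short that $\lambda_a(\mathbf d^b)<\eta$ for $a<b$. The vector $\mathbf w=\sum_{a<b}\mathbf d^a$ lies in the face $G_{b-1}$, so $\mathbf w-\eta\mathbf d^b\notin T$. Separation gives $\lambda_b\ge0$ on $T$ with $\lambda_b(\mathbf w)<\eta\lambda_b(\mathbf d^b)$. Normalizing $\lambda_b$ completes the stage.

The cone generated by $C-\bar{\mathbf x}$ is dense in $T$. Perturb the $\mathbf d^b$ into this cone while keeping $|\lambda_a(\mathbf d^b)-\delta_{ab}|\le\eta$. For small $\theta>0$, take $\mathbf u^b=\bar{\mathbf x}+\theta\mathbf d^b\in C$ and $v_a=\lambda_a(\cdot-\bar{\mathbf x})/\theta$. □

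### 4.2 Corners of Polynomial Height

The corners of Lemma 4.2 can have exponential height, in which case they give hardness only at exponentially small accuracy. The next theorem removes this restriction.

**Theorem 4.1** (Large corners). *Let $C\subseteq\mathbb R^n$ be an $n$-dimensional polytope given by $m$ inequalities. For $N\ge1$ and $\eta\in(0,1]$, put*

$$h=\lceil\log_2(4m)\rceil,\qquad\ell=\lceil14h^2N/\eta\rceil.$$

*If $n\ge\ell^{14}$, then $C$ has an $(N,\eta)$-corner of height at most $2hm$, whose functions are positive multiples of slacks. For rational data it is computable in deterministic polynomial time.*

*Proof.* For each $i$, choose a maximizer of $\sigma_i$ on $C$. At the average of these $m$ points, every slack is at least $1/m$ times its maximum. Move this average to the origin and scale the inequalities. Then

$$\sigma_i(\mathbf x)=1-\langle\mathbf a_i,\mathbf x\rangle\in[0,m]\qquad\text{for all }\mathbf x\in C.\tag{4.5}$$

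The $\mathbf a_i$ span $\mathbb R^n$, because $C$ is bounded.

**Step 1: Nearly sparse constraints.** Put $\tau=1/(8h\ell^3)$ and $s=56h^2\ell^3$. Call a number *heavy* if its absolute value exceeds $\tau$. We construct $\mathbf g^1,\dots,\mathbf g^s$ such that the matrix $\alpha_{ij}=\langle\mathbf a_i,\mathbf g^j\rangle$ has three properties:

- all entries have absolute value at most $7$;
- every column has an entry that is at least $1$;
- every row has at most $h$ heavy entries.

We begin with an exchange procedure from optimal design [8]. Keep a spanning list of $2n$ of the vectors $\mathbf a_i$, with repetitions allowed. Let $M$ be the sum of $\mathbf a\mathbf a^\top$ over the list. The *scores* $\mathbf a^\top M^{-1}\mathbf a$ of the members of any spanning list lie in $[0,1]$ and sum to $n$.

If $\mathbf a_i^\top M^{-1}\mathbf a_i>3$ for some $i$, append $\mathbf a_i$. This multiplies $\det M$ by more than $4$. The longer list has a member with score below $1/2$, and deleting it multiplies the determinant by more than $1/2$. Each exchange thus more than doubles $\det M$, so the procedure stops. For rational data it stops after polynomially many exchanges, since the determinants have polynomial bit length. At termination, $\mathbf a_i^\top M^{-1}\mathbf a_i\le3$ for all $i$.

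At least $n/2$ members $\mathbf a$ of the final list have score at least $1/4$. For each of them, call $\mathbf g=4M^{-1}\mathbf a$ a *candidate*. Then $\langle\mathbf a,\mathbf g\rangle\ge1$, and for every $i$,

$$\sum_{\text{candidates }\mathbf g}\langle\mathbf a_i,\mathbf g\rangle^2\le16\,\mathbf a_i^\top M^{-1}\mathbf a_i\le48.$$

Any selection of candidates therefore has the first two properties. For a fixed row, the fraction of candidates giving a heavy entry is at most $96/(n\tau^2)$. This is at most $1/s$, because $\ell\ge14h^2$ implies

$$96s/\tau^2=344064\,h^4\ell^9\le1756\,\ell^{11}\le\ell^{14}\le n.$$

Select $s$ candidates one at a time, with repetitions allowed. Let $n_i$ count the heavy entries selected so far in row $i$. Each time, take the candidate that minimizes the new value of $\Phi=\sum_i2^{n_i}$. Averaging over the candidates shows that a selection multiplies $\Phi$ by at most $1+1/s$. At the end, $\Phi\le m(1+1/s)^s\le4m$, so every $n_i\le h$.

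**Step 2: An approximate corner.** Put $\omega=1/(4\ell^2)$. We construct $\mathbf z^1,\dots,\mathbf z^\ell$ such that $\beta_{ib}=\langle\mathbf a_i,\mathbf z^b\rangle$ satisfies:

(a) $\sum_b|\beta_{ib}|\le1$ for every $i$;

(b) for every $b$ there is a row $i_b$ with $\beta_{i_bb}\ge1-\omega$;

(c) in every row, after deleting at most $h$ entries, the absolute values of the rest sum to at most $\omega$.

The construction is a blocking argument in the spirit of James [12]. Sparsity is what makes the error $\omega$ polynomially small.

For a nonempty set $R$ of columns of $\alpha$, define

$$\mu(R)=\max_i\sum_{j\in R,\ |\alpha_{ij}|>\tau}|\alpha_{ij}|\in[1,7h].$$

Start with the set $R_1$ of all columns. At step $b$, choose a row $i_b$ attaining $\mu_b=\mu(R_b)$. Let $S_b$ be its set of heavy columns in $R_b$, and put $R_{b+1}=R_b\setminus S_b$. Since $|S_b|\le h$, we can perform $s/h=56h\ell^3$ steps.

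The numbers $\mu_b$ are nonincreasing. Divide the steps into $56h\ell^2$ consecutive runs of length $\ell$. Within some run, $\mu_b$ decreases by at most $7h/(56h\ell^2)=\omega/2$. Renumber the steps of that run as $1,\dots,\ell$, and set

$$\mathbf z^b=\frac1{\mu_1+\omega/2}\sum_{j\in S_b}\operatorname{sign}(\alpha_{i_bj})\,\mathbf g^j.$$

The disjoint sets $S_1,\dots,S_\ell$ lie in $R_1$ and contain at most $h\ell$ columns in total. On these columns, the heavy entries of any row have absolute sum at most $\mu_1$. The other entries have absolute sum at most $h\ell\tau=\omega/2$. This gives (a). It also gives (c), because at most $h$ of the sets $S_b$ contain a heavy entry of a given row. Finally,

$$\beta_{i_bb}=\frac{\mu_b}{\mu_1+\omega/2}\ge1-\omega,$$

which is (b).

**Step 3: Facets that meet exactly.** Consider the linear program

$$\max\Big\{\sum_bp_b:\ \mathbf p\ge\mathbf 0,\ \ \sum_b\beta_{ib}p_b\le1\ \text{ for all } i\Big\}.\tag{4.6}$$

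Each feasible $\mathbf p$ gives a point $\sum_bp_b\mathbf z^b$ of $C$. By (a), the whole cube $[0,1]^\ell$ is feasible.

If $p_b$ is the largest coordinate of a feasible point, then (a) and (b) for row $i_b$ give $(1-2\omega)p_b\le1$. Hence $p_b\le1+4\omega$, and an optimal solution $\bar{\mathbf p}$ exists. Its coordinates sum to at least $\ell$, so

$$|\bar p_b-1|\le4\ell\omega=1/\ell\qquad\text{for all } b.$$

Put $\bar{\mathbf x}=\sum_b\bar p_b\mathbf z^b$, and call a row *active* if $\sigma_i(\bar{\mathbf x})=0$. By (a), an active row satisfies

$$1-1/\ell\le\sum_b\beta_{ib}\le1.\tag{4.7}$$

This has two consequences. First, together with (a), it gives $|\beta_{ib}|\le\beta_{ib}+1/\ell$ for every $b$. Second, together with (c), it gives an index $b(i)$ such that

$$\beta_{i,b(i)}\ge\frac{1-1/\ell-\omega}{h}\ge\frac1{2h}.\tag{4.8}$$

Since $\bar{\mathbf p}>\mathbf 0$, duality for (4.6) provides multipliers $\lambda_i\ge0$, supported on active rows, with $\sum_i\lambda_i\beta_{ib}=1$ for all $b$ and $\sum_i\lambda_i=\sum_b\bar p_b\ge\ell$. Draw a row $i$ with probability proportional to $\lambda_i$. For every $b$,

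$$\mathbb E|\beta_{ib}|\le\frac2\ell,\qquad\Pr\{b(i)=b\}\le\frac{4h}\ell.\tag{4.9}$$

The second bound follows from the first and (4.8).

**Step 4: Selecting the facets.** For any fixed active row $j$, (4.9) and (a) give

$$\mathbb E\big(|\beta_{i,b(j)}|+|\beta_{j,b(i)}|\big)\le\frac2\ell+\frac{4h}\ell\le\frac{6h}\ell.$$

Choose active rows $j_1,\dots,j_N$ successively. Each time, take the row $i$ that minimizes the sum of $|\beta_{i,b(j)}|+|\beta_{j,b(i)}|$ over the rows $j$ already chosen. Then

$$|\beta_{j_a,b(j_c)}|\le6hN/\ell\qquad\text{for } a\ne c.\tag{4.10}$$

Define

$$v_a=\frac{\sigma_{j_a}}{\beta_{j_a,b(j_a)}},\qquad\mathbf u^c=\sum_{b\ne b(j_c)}\mathbf z^b\in C.$$

The functions $v_a$ vanish at $\bar{\mathbf x}$. By (4.5) and (4.8), they take values in $[0,2hm]$ on $C$. Moreover,

$$\sigma_{j_a}(\mathbf u^c)=\Big(1-\sum_b\beta_{j_ab}\Big)+\beta_{j_a,b(j_c)}.$$

Combining (4.7), (4.8) and (4.10), we obtain

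$$|v_a(\mathbf u^c)-\delta_{ac}|\le\frac{2h(1+6hN)}\ell\le\frac{14h^2N}\ell\le\eta.$$

Every step uses polynomially many linear programs, matrix operations and comparisons, on numbers of polynomial bit length. □

### 4.3 Complexity of Reaching Second-Order Stationary Points

**Theorem 4.2** (A reduction for every polytope). *There are an absolute constant $c$ and a deterministic polynomial-time algorithm with the following property. The input is a rational $n$-dimensional polytope $C\subseteq\mathbb R^n$, given by $m$ inequalities, and a formula of size $N$, where $n\ge c(N\log m)^{42}$. The output is a quadratic $f$ and an affine function $\varphi$, with $|f|\le1$ and $0\le\varphi\le m^2$ on $C$, such that:*

*(i) if the formula is unsatisfiable, every (FO) point has $f=0$ and $\varphi=0$;*

*(ii) if it is satisfiable, every (SO) point has $f\le-3m^{-4}$ and $\varphi\ge1/4$.*

*Proof.* Apply Theorem 4.1 with $\eta=10^{-5}N^{-2}$. Then $\ell=14\cdot10^5h^2N^3$, and $n\ge\ell^{14}$ if $c$ is large enough. Take $F$ from Lemma 4.1, and set $f=m^{-3}F$ and $\varphi=Nv_1$. Since $m>n\ge\ell$, we have on $C$

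$$|F|\le84h^2N^3m^2\le m^3,\qquad\varphi\le2hNm\le m^2.$$

Also $2^{-10}m^{-3}\ge3m^{-4}$. Both assertions now follow from Lemma 4.1. □

Call $\mathbf x$ *$\varepsilon$-close in value* to $\mathbf x^*$ if $|f(\mathbf x)-f(\mathbf x^*)|\le\varepsilon$. Call it *$\varepsilon$-close in distance* if $\mathbf x-\mathbf x^*\in\varepsilon(C-C)$. Both notions are affine invariant.

**Corollary 4.1** (Hardness on every family). *Let $(C_n)$ be any sequence of rational polytopes, where $C_n\subseteq\mathbb R^n$ is $n$-dimensional and is given by $m_n$ inequalities of total bit length polynomial in $n$. Fix either notion of closeness. Suppose that a polynomial-time algorithm, given $C_n$ and a quadratic $f$ with $|f|\le1$ on $C_n$, returns a point $m_n^{-4}$-close to some (SO) point. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$. If $C_n$ can be generated in time polynomial in $n$, then $\mathrm P=\mathrm{NP}$.*

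*Proof.* Given a formula of size $N$, choose $n$ polynomial in $N$ and large enough for Theorem 4.2. Generate $C_n$, or receive it as advice. Construct $f$ and $\varphi$, and let $\mathbf x$ be the point returned.

For closeness in value, the formula is satisfiable exactly when $f(\mathbf x)\le-2m_n^{-4}$. For closeness in distance, $\varphi(\mathbf x)$ differs from its value at an (SO) point by at most $m_n^{-2}<1/8$. The formula is then satisfiable exactly when $\varphi(\mathbf x)>1/8$. □

Local and global minimizers are (SO) points, so the corollary applies to them too. In particular, under the same complexity assumptions, quadratic programming has no fully polynomial approximation scheme on any such sequence, with error measured relative to the range of $f$.

For exact stationarity, the whole rank can be used.

**Theorem 4.3** (Exponential dependence on the rank). *Assume ETH. Let $(C_\kappa)$ be any sequence of rational polyhedra, where $C_\kappa$ has rank $\kappa$ and its inequalities can be generated in time $2^{o(\kappa)}$. For quadratic objectives on these sets, none of the following tasks can be performed deterministically in time $2^{o(\kappa)}$ times a polynomial in the input length:*

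*(i) deciding whether a given point is an (SO) point;*

*(ii) approximating $Q$ at a given point within any finite multiplicative factor;*

*(iii) returning an (SO) point, or reporting that none exists;*

*(iv) evaluating an update map $\mathcal A_f:C_\kappa\to C_\kappa$ that either fixes its argument or strictly decreases $f$, and whose iterates accumulate only at (SO) points.*

*Proof.* Given a formula of size $\kappa$, generate $C_\kappa$ and construct $F$ and $\bar{\mathbf x}$ by Lemmas 4.2(i) and 4.1.

If the formula is unsatisfiable, $\bar{\mathbf x}$ is a global minimizer with zero gradient. It is then an (SO) point, $Q(\bar{\mathbf x})=0$, and $\mathcal A_F$ fixes it. Every (SO) point has value zero.

If the formula is satisfiable, $\bar{\mathbf x}$ has zero gradient but is not an (SO) point. Then $Q(\bar{\mathbf x})>0$, and $\mathcal A_F$ cannot fix $\bar{\mathbf x}$. No (SO) point has value zero.

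Each task therefore decides satisfiability, and the stated running time would contradict ETH. □

**Remark 4.1** (Unbounded sets). On an unbounded polyhedron, $F$ may be unbounded below. The cubic $F+(\kappa v_1)^3$ is bounded below on $C_\kappa$, has a Lipschitz Hessian, and has the same gradient and Hessian as $F$ at $\bar{\mathbf x}$. It is nonnegative in the unsatisfiable case. Thus (i), (ii) and (iv) remain hard for cubics that satisfy the standing assumptions of [10].

## 5 Implementation Aspects and Limitations

For polyhedra, these results largely settle which geometries make the direction problem (2.1) tractable. At bounded rank, FD replaces that problem by polynomially many eigenvector computations. At large rank, Theorem 4.3 shows that network structure, total unimodularity, symmetry and nondegeneracy of the constraints cannot remove the exponential cost, assuming ETH. When $m$ is polynomial in $\kappa$, FD uses $2^{O(\kappa\log\kappa)}$ elementary subproblems per iteration, so the exponents differ by a logarithmic factor. This count treats eigenvectors and line searches as exact, whereas the lower bounds are in the Turing model.

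On high-dimensional polytopes of polynomial size, efficient methods must therefore rely on assumptions involving the objective. One example is the restriction to a single negative eigenvalue in [14]. The Euclidean ball escapes our reduction because nonnegative affine functions that vanish at the same boundary point are proportional, so it has no $(2,\eta)$-corner with $\eta<1/2$.

The results have the following limits.

- Corollary 4.1 concerns closeness to an actual (SO) point. It gives no lower bound on the cost of making a first-order residual and $Q$ small. By Proposition 3.1, these are different goals.
- Theorem 4.1 depends on the number of inequalities and does not cover polytopes with exponentially many facets. Its constants and exponents are not optimized.
- For nonpolyhedral sets, Lemmas 4.1 and 4.2(ii) encode formulas wherever a tangent cone has a long chain of faces, but we prove no bound on the bit length.
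- Theorem 3.1 is restricted to polyhedra and gives no convergence rate.
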